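# Reducing the first-order bias of the sample average lower bound without overcorrection

Claude

*Autonomous unpublished manuscript*

**Abstract** Monte Carlo estimators of optimality gaps rest on the fact that the optimal value of a sampled problem is, in expectation, a lower bound on the true optimal value. When decisions are tied or nearly tied, this bound can have bias of order $n^{-1/2}$ in the sample size $n$. We call a nonnegative correction *safe* if the corrected value is still a lower bound in expectation under every distribution. We determine exactly how much of the $n^{-1/2}$ term safe corrections can remove. We assume compact decision and scenario sets and a continuous cost that is Lipschitz in the decision. We also assume that the cost differences between optimal decisions span a space of finite dimension $D$, as they always do in convex problems. The removable amount is the value of a linear program in a Gaussian shift model. It is zero if $D\le 1$ and positive if $D\ge 2$. A single estimator, safe at every sample size, attains it simultaneously at all such distributions that satisfy a Hölder growth condition. For a newsvendor problem with many tied items, a safe correction asymptotically removes nearly all of the worst-case local bias and mean-squared error. The estimators are obtained by a nonconstructive argument.

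**Keywords** Stochastic programming · Monte Carlo simulation · Optimality gap · Bias reduction · Admissibility

**Mathematics Subject Classification** 90C15 · 62C15

## 1 Introduction

In this paper, we ask how far the standard statistical lower bound of stochastic programming can be raised before it stops being a lower bound. The problem of interest is

$$z(P)=\min_{x\in X}F_P(x),\qquad F_P(x)=\int_\Xi f(x,\xi)\,P(d\xi).\tag{SP}$$

Let $P_n$ be the empirical measure of $n$ independent observations from $P$, and let $z_n=z(P_n)$. The inequality $\mathbb E z_n\le z(P)$ holds for every $P$ and every $n$ [12,13]. Hence, for a candidate solution $\hat x$, the statistic $F_{P_n}(\hat x)-z_n$ overestimates the optimality gap on average, and independent replications of it yield a conservative confidence interval. Replication reduces the variance but leaves the bias unchanged. With multiple optimal solutions, the bias can be of order $n^{-1/2}$ [16], and then even an optimal candidate may look poor.

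Stockbridge and Bayraksan [18] reduce the bias of the Averaged Two-Replication Procedure of [2] by splitting the sample along a minimum-weight matching. Their estimator remains a valid lower bound. However, as their inequality (3) shows, no partition of the sample can improve on $z_n$ itself. The same ceiling applies to bagging [10]. Latin hypercube sampling can lower the bias [7], but it requires control over how the observations are generated.

Methods that raise $z_n$ directly do not come with this validity guarantee. Jackknife corrections [14] and the information criterion of [9] are justified by a model or an expansion of the bias, and they may overcorrect. Dentcheva and Lin [6] give conditions under which kernel smoothing does not increase the absolute bias, for bandwidths below a threshold that depends on the unknown bias. For nonsmooth targets such as the larger of two means [3], Hirano and Porter [8] show that locally asymptotically unbiased estimators do not exist. These results leave open whether *part* of the $n^{-1/2}$ term can be removed with no risk of overcorrection, and if so, how much.

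We answer this question for estimators $L_n=z_n+\Delta_n/\sqrt n$ with $0\le\Delta_n\le M$, where $M\in(0,\infty]$ is a prescribed cap. We call $\Delta_n$ *safe* if $\mathbb E_QL_n\le z(Q)$ for every distribution $Q$ on $\Xi$. The optimal decisions under $P$ determine a convex body $K$ of dimension $D$, defined in Sect. 2, and the bias of $z_n$ is $(w+o(1))/\sqrt n$, where $w$ is the Gaussian width of $K$. Under the compactness and Lipschitz assumptions of Sect. 2, and for $D<\infty$, we prove the following.

1. The least asymptotic bias of a safe estimator at $P$ is $(w-\theta_M)/\sqrt n$, where $\theta_M$ is the value of a linear program that depends only on $K$ and $M$. One estimator attains this at all $P$ that satisfy a Hölder growth condition (Theorem 4).
2. We have $\theta_M>0$ if and only if $D\ge2$. Thus a two-way tie admits no safe first-order improvement, while a nondegenerate three-way tie does. Without a cap and for $D\ge1$, the residual $w-\theta_\infty$ is of exact order $(\operatorname{diam}K)^2/w$ (Theorem 1).
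3. For finite $M$, the feasible points of the same linear program describe all bias reductions attainable under the $n^{-1/2}$ perturbations of $P$ defined in Sect. 3.2, which turn ties into near ties (Theorem 3).

The threshold in the second statement resembles Stein's phenomenon [17], although the criterion here is bias. Admissibility [1] and local minimax risk [21] have been studied for the *decision* returned by the sampled problem, whereas our subject is the bound on the optimal value.

Our impossibility results use Le Cam's method of local experiments [19]. The converse direction is harder. Safety must hold exactly, including at distributions where the bias of $z_n$ is exponentially small, and the central limit theorem is too coarse there. Our main tool is a finite-sample result (Theorem 2) that turns approximately safe corrections into exactly safe ones.

Section 2 states the assumptions, and Sect. 3 collects background. Section 4 introduces the linear program and the estimator, and Sect. 5 treats a newsvendor problem. The main theorems are proved in Sect. 6. Section 7 discusses limitations and open questions.

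## 2 Framework

We assume throughout:

(A1) $X\subset\mathbb R^{d}$ is nonempty and compact.

(A2) $\Xi$ is a nonempty compact subset of a Euclidean space.

(A3) $f$ is continuous on $X\times\Xi$ and Lipschitz in $x$, uniformly in $\xi$.

These conditions hold for the two-stage stochastic linear programs of [18]. Convexity is not required. Let $\mathscr P$ be the set of all probability measures on $\Xi$. It is compact and metrizable under weak convergence. We write $X^*(P)$ for the optimal set of (SP) and $|\cdot|$ for the Euclidean norm.

The scaled gap estimator and the scaled bias are

$$\Gamma_n(x)=\sqrt n\,\big(F_{P_n}(x)-z_n\big),\qquad \beta_n(Q)=\sqrt n\,\big(z(Q)-\mathbb E_Qz_n\big).$$

Note that $\Gamma_n\ge0$, and that $\beta_n(Q)=\mathbb E_Q\Gamma_n(x^*)$ for every $x^*\in X^*(Q)$. A *correction with cap $M$* is a real-valued measurable function $\Delta_n$ of the observations $\xi^1,\dots,\xi^n$ with $0\le\Delta_n\le M$. It is *safe* if

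$$\mathbb E_Q\Delta_n\le\beta_n(Q)\quad\text{for all }Q\in\mathscr P.\tag{1}$$

A *safe sequence* satisfies (1) for every $n\ge1$. A finite cap ensures that the standard deviation of $L_n$ exceeds that of $z_n$ by at most $M/(2\sqrt n)$.

The *tie dimension* $D$ of $P$ is the dimension of the span in $L^2(P)$ of the functions $f(x,\cdot)-f(x',\cdot)$, where $x,x'\in X^*(P)$. It is finite if $X$ or $\Xi$ is finite.

If $X$ and all $f(\cdot,\xi)$ are convex, then $D\le d$. Indeed, for optimal $x,x'$ and $t\in[0,1]$, the function $tf(x,\cdot)+(1-t)f(x',\cdot)-f(tx+(1-t)x',\cdot)$ is nonnegative with mean zero. So $x\mapsto f(x,\cdot)\in L^2(P)$ is affine on $X^*(P)$.

Suppose $D<\infty$. Choose an orthonormal basis $\psi=(\psi_1,\dots,\psi_D)$ of this span, made of linear combinations of the above differences. Each $\psi_j$ is bounded and has mean zero under $P$. Fix $x_0\in X^*(P)$ and set

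$$k(x)=\mathbb E_P\big[(f(x_0,\xi)-f(x,\xi))\,\psi(\xi)\big],\qquad K=\operatorname{conv}k(X^*(P)).$$

For optimal $x$, we have $f(x_0,\cdot)-f(x,\cdot)=k(x)\cdot\psi$ almost surely under $P$. The compact set $K$ contains the origin and spans $\mathbb R^D$, so it has nonempty interior.

Let $Z$ be standard normal in $\mathbb R^D$, and let $\zeta$ be a scalar standard normal variable. Define

$$h(y)=\max_{k\in K}k\cdot y,\qquad b(\mu)=\mathbb Eh(\mu+Z)-h(\mu),\qquad w=b(0),\qquad\sigma=\operatorname{diam}K.$$

Thus $\sigma$ is the largest standard deviation of a cost difference between two optimal decisions. If $D=0$, all these quantities vanish.

Only Theorem 4(ii) uses the following growth condition on $P$.

(G) There are $c,q>0$ such that $F_P(x)-z(P)\ge c\operatorname{dist}(x,X^*(P))^q$ for all $x\in X$.

By the Łojasiewicz inequality, (G) holds whenever $X$ and $F_P$ are semialgebraic. This covers finite $X$, and two-stage linear programs with finitely many scenarios.

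## 3 Background

### 3.1 Assessing solution quality

Let $\mathscr G=F_P(\hat x)-z(P)$ be the optimality gap of $\hat x$, and let $G_n=F_{P_n}(\hat x)-z_n$ be its usual estimator. For a safe correction, $\tilde G_n=G_n-\Delta_n/\sqrt n$ satisfies

$$\tilde G_n\le G_n\quad\text{for every sample},\qquad \mathbb E_P\tilde G_n\ge\mathscr G\quad\text{for every }P.$$

The Multiple Replications Procedure of [12] needs only the second inequality and a finite variance. All the corrections we construct are bounded for each $n$. They can therefore be used in that procedure at any fixed $n$, and its confidence interval remains valid as the number of replications grows. An individual $\tilde G_n$ may be negative.

### 3.2 A uniform limit result

We need a version of the limit theorem of [16] that is uniform over $\mathscr P$. Let $\mathscr H$ be the set of lower semicontinuous functions $\gamma:X\to[0,\infty]$ with $\min\gamma=0$, with the topology of epi-convergence. For $g\in C(X)$, write

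$$[\gamma+g]=\gamma+g-\min(\gamma+g).$$

Because $X$ is compact, standard properties of epi-convergence [15, Chap. 7] show that $\mathscr H$ is compact and metrizable, and that $\min(\gamma+g)$ and $[\gamma+g]$ are jointly continuous on $\mathscr H\times C(X)$. Put $\mathscr S=\mathscr H\times\mathscr P$.

When sampling from $Q$, let

$$\gamma_{n,Q}=\sqrt n\,(F_Q-z(Q)),\qquad W_n=\sqrt n\,(F_{P_n}-F_Q).$$

Then $\Gamma_n=[\gamma_{n,Q}+W_n]$ and $\beta_n(Q)=-\mathbb E_Q\min(\gamma_{n,Q}+W_n)$.

Let $W_Q$ be the continuous centered Gaussian process on $X$ with the covariance of $f(\cdot,\xi)$ under $Q$. For bounded measurable $\Phi$ on $\mathscr S$, define

$$T\Phi(\gamma,Q)=\mathbb E\,\Phi([\gamma+W_Q],Q),\qquad B(\gamma,Q)=-\mathbb E\min(\gamma+W_Q).$$

**Lemma 1** *Let $\Phi\in C(\mathscr S)$. Then $T\Phi$ and $B$ are continuous, and, uniformly in $Q\in\mathscr P$,*

$$\mathbb E_Q\Phi(\Gamma_n,P_n)-T\Phi(\gamma_{n,Q},Q)\to0,\qquad \beta_n(Q)-B(\gamma_{n,Q},Q)\to0,\tag{2}$$

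$$\mathbb E_Q\big|\Phi(n^{-1/4}\Gamma_n,P_n)-\Phi(n^{-1/4}\gamma_{n,Q},Q)\big|\to0.\tag{3}$$

*Proof* By (A3) and Hoeffding's inequality, $W_n$ and $W_Q$ have sub-Gaussian increments with respect to a fixed multiple of $|x-x'|$, for all $n$ and $Q$. By the chaining bound [20, Sect. 2.2], their laws form a tight family in $C(X)$, and their supremum norms have uniformly bounded second moments.

If $Q_n\to Q$, the covariances converge. Hence $W_{Q_n}\Rightarrow W_Q$, and Lindeberg's theorem gives $W_n\Rightarrow W_Q$ under $Q_n$. Also $P_n\to Q$ in probability. The continuity claims follow from the continuous mapping theorem and uniform integrability.

For any sequence $Q_n$, every subsequence has a further subsequence along which $Q_n$, $\gamma_{n,Q_n}$ and $n^{-1/4}\gamma_{n,Q_n}$ converge. Along it, the two terms of each difference in (2) have the same limit. The same holds in probability for (3), since $n^{-1/4}\Gamma_n=[n^{-1/4}\gamma_{n,Q_n}+n^{-1/4}W_n]$. □

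Now fix $P$ with $D<\infty$. Let $\iota_P$ equal $0$ on $X^*(P)$ and $+\infty$ elsewhere. For $y\in\mathbb R^D$, put $\gamma_y=[\iota_P-k(\cdot)\cdot y]$. The map $y\mapsto\gamma_y$ is continuous. It is injective because $\gamma_y(x_0)-\gamma_y(x)=k(x)\cdot y$ on $X^*(P)$.

Let $Y_n=n^{-1/2}\sum_i\psi(\xi^i)$. Under $P$, this is a fixed continuous linear function of $W_n$. Realize $Z$ as the same function of $W_P$. Then, almost surely, $W_P(x)=W_P(x_0)-k(x)\cdot Z$ for all $x\in X^*(P)$. Therefore

$$[\gamma_\mu+W_P]=\gamma_{\mu+Z},\qquad B(\gamma_\mu,P)=b(\mu).\tag{4}$$

Since $\gamma_{n,P}\to\iota_P$, we also have

$$(Y_n,\Gamma_n,P_n)\Rightarrow(Z,\gamma_Z,P)\quad\text{under }P.\tag{5}$$

To model near ties, let $Q_{n,\mu}$ have density proportional to $\exp(\mu\cdot\psi/\sqrt n)$ with respect to $P$. A Taylor expansion shows that $\sqrt n(F_{Q_{n,\mu}}-F_P)$ converges uniformly to $-k(\cdot)\cdot\mu$ plus a constant. Hence $\gamma_{n,Q_{n,\mu}}\to\gamma_\mu$. Using (2) and (4), and expanding the normalizing constant, we obtain

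$$\beta_n(Q_{n,\mu})\to b(\mu),\qquad \frac{dQ_{n,\mu}^n}{dP^n}=\exp\big(\mu\cdot Y_n-|\mu|^2/2+o(1)\big),\tag{6}$$

where the $o(1)$ term is deterministic.

In particular, $\beta_n(P)\to w$. Averaging over two random halves of the sample gives the larger limit $\sqrt2\,w$, and no choice of partition gives less than $w$.

## 4 Bias reduction without overcorrection

### 4.1 Motivation

A sample that exhibits a three-way tie is evidence of bias, whichever decision is truly optimal.

*Example 1* Let $X$ be the unit simplex in $\mathbb R^3$, let $\Xi=\{1,2,3\}$ and $f(x,\xi)=-x_\xi$, and take $n=3$. Write $p_1,p_2,p_3$ for the scenario probabilities, and suppose by symmetry that $p_1$ is the largest. The samples with counts $(1,2,0)$ and $(1,0,2)$ alone contribute

$$p_1(p_2^2+p_3^2)\ge2p_1p_2p_3$$

to the bias of $z_3$. The counts $(1,1,1)$ have probability $6p_1p_2p_3$. We may therefore add $1/3$ to $z_3$ whenever the three observations are distinct, and the result is still a lower bound in expectation for every distribution. At the uniform distribution, the bias falls from $8/27$ to $6/27$.

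The example works because the tied sample lies midway between two samples, each of which makes the true optimum look suboptimal. With only two decisions, one of any two opposite perturbations of a tie leaves the true optimum in the lead or tied.

### 4.2 The Gaussian problem

In view of (6), the natural limit of the problem of finding the largest safe correction is

$$\theta_M=\sup_{\delta\in\mathscr F_M}\mathbb E\,\delta(Z),\tag{GP}$$

where $\mathscr F_M$ is the set of measurable $\delta:\mathbb R^D\to\mathbb R$ such that

$$0\le\delta\le M,\qquad \mathbb E\,\delta(\mu+Z)\le b(\mu)\quad\text{for all }\mu\in\mathbb R^D.$$

**Theorem 1** *Let $D<\infty$ and $M\in(0,\infty]$.*

(i) *$\theta_M>0$ if and only if $D\ge2$.*

(ii) *The supremum defining $\theta_\infty$ may be restricted to bounded $\delta$, and*

$$\theta_\infty=\sup_{y\in\mathbb R^D}\ \inf_{\mu\in\mathbb R^D}\ b(\mu)\exp\big(|\mu|^2/2-\mu\cdot y\big).\tag{7}$$

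(iii) *If $D\ge1$, then $\dfrac{\sigma^2}{20w}\le w-\theta_\infty\le\dfrac{36\sigma^2}{w}$.*

*Proof* (i) and (ii). Let $\vartheta$ denote the right-hand side of (7). Suppose that a finite measure $\nu$ on $\mathbb R^D$ satisfies

$$\int e^{\mu\cdot y-|\mu|^2/2}\,\nu(dy)\le b(\mu)\quad\text{for all }\mu.\tag{8}$$

By Jensen's inequality, (8) still holds after all the mass of $\nu$ is moved to its barycenter. Hence $\nu(\mathbb R^D)\le\vartheta$. Taking $\nu$ to have density $\delta$ with respect to the law of $Z$ gives $\theta_\infty\le\vartheta$.

If $D=0$, then $\vartheta=0$. If $D=1$, then $b(\mu)=\sigma\mathbb E(\zeta-|\mu|)_+=o(e^{-\mu^2/2})$. Letting $|\mu|\to\infty$ with $\mu y\ge0$ gives $\vartheta=0$ again.

Let $D\ge2$, and let $K$ contain the ball with center $k^\circ$ and radius $r>0$. Given $\mu$, choose $k_\mu\in K$ with $k_\mu\cdot\mu=h(\mu)$. Choose a unit vector $e\perp\mu$ with $(k^\circ-k_\mu)\cdot e\ge0$. The vector $a=k^\circ+re-k_\mu$ satisfies $a\cdot e\ge r$ and $|a|\le\sigma$. Hence $|a\cdot\mu|\le\kappa|a||\mu|$, where $\kappa=(1-r^2/\sigma^2)^{1/2}<1$. It follows that

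$$b(\mu)=\mathbb E\max_{k\in K}(k-k_\mu)\cdot(\mu+Z)\ge\mathbb E\big(a\cdot(\mu+Z)\big)_+\ge r\,\mathbb E(\zeta-\kappa|\mu|)_+.$$

Thus $b$ is positive and continuous, and for every $\rho\ge0$,

$$b(\mu)\,e^{|\mu|^2/2-\rho|\mu|}\to\infty\quad\text{as }|\mu|\to\infty.\tag{9}$$

In particular, $\vartheta>0$.

Take $0<c<c'<\vartheta$, and choose $y$ with $c'e^{\mu\cdot y-|\mu|^2/2}\le b(\mu)$ for all $\mu$. Let $\delta\ge0$ be continuous and supported within distance $\eta\le1$ of $y$, with $\mathbb E\delta(Z)=c$. Then

$$\mathbb E\delta(\mu+Z)\le c\,e^{\mu\cdot y+\eta|\mu|-|\mu|^2/2}.$$

By (9), this is at most $b(\mu)$ outside a compact set that does not depend on $\eta$. For small $\eta$, it is also at most $b(\mu)$ on that set. This proves (ii). A small positive multiple of $\delta$ lies in $\mathscr F_M$, which proves (i).

(iii) Let $e$ be the unit direction of a diameter of $K$, so that $h(e)+h(-e)=\sigma$. Restricting the maximum in $h$ to the endpoints of this diameter gives $w\ge\sigma/\sqrt{2\pi}$.

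Along any line parallel to $e$, the slope of $h$ increases by at most $\sigma$. So the second derivative of $t\mapsto\mathbb Eh(Z+te)$ is at most $\sigma/\sqrt{2\pi}\le w$. Using $\mu=\pm te$ in (7), with $t\ge0$, we obtain

$$\theta_\infty\le e^{t^2/2}\,\frac{b(te)+b(-te)}2\le e^{t^2/2}\Big(w+\frac{wt^2}2-\frac{t\sigma}2\Big)\le w\exp\Big(t^2-\frac{t\sigma}{2w}\Big).$$

The choice $t=\sigma/(4w)$ gives $\theta_\infty\le we^{-u}$, where $u=\sigma^2/(16w^2)\le\pi/8$. On this range $1-e^{-u}\ge0.8u$, and the lower bound follows.

The upper bound is trivial if $w<6\sigma$, so suppose $w\ge6\sigma$. Write $\mu=tv$ with $|v|=1$ and $t\ge0$. The function $g(y)=h(y)-k_\mu\cdot y$ is nonnegative and $\sigma$-Lipschitz, with Gaussian mean $w$. The same is true of $\bar g(s)=\mathbb E[g(Z)\mid v\cdot Z=s]$.

Therefore $|\mathbb E[\zeta\bar g(\zeta)]|\le\sigma$ and $\bar g(s)\ge w-\sigma(1+|s|)$. The latter gives $\mathbb E[\zeta_+^2\bar g(\zeta)]\ge w/2-1.3\sigma\ge w/4$. Since $e^s\ge1+s+s_+^2/2$,

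$$b(\mu)e^{|\mu|^2/2}=\mathbb E\big[\bar g(\zeta)e^{t\zeta}\big]\ge w-t\sigma+\frac{t^2w}8\ge w-\frac{2\sigma^2}w.$$

Taking $y=0$ in (7) completes the proof. □

Part (iii) says that when the bias dominates the noise, in the sense that $w\gg\sigma$, almost all of it is removable in the Gaussian problem. However, the functions used in the proof of (ii) make rare and large corrections, so their variance is high. This is why we allow a cap.

### 4.3 The corrected estimator

For $\mathbf x=(x_1,x_2,x_3)\in X^3$, let $\lambda(\mathbf x,Q)$ be the smallest eigenvalue of the covariance matrix, under $Q$, of

$$g_{\mathbf x}=\big(f(x_1,\cdot)-f(x_3,\cdot),\ f(x_2,\cdot)-f(x_3,\cdot)\big).$$

For $R\ge1$, the states with a two-dimensional near tie are

$$\mathscr O_R=\Big\{(\gamma,Q)\in\mathscr S:\ \text{for some }\mathbf x,\ \max_j\gamma(x_j)<R\text{ and }\lambda(\mathbf x,Q)>1/R\Big\}.$$

This set is open. Indeed, $\lambda$ is continuous, and if $\gamma_i\to\gamma$, then each $x$ is a limit of points $x^i$ with $\gamma_i(x^i)\to\gamma(x)$.

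Let $\mathscr D_M$ be the set of $\Phi\in C(\mathscr S)$ with the following three properties:

- $0\le\Phi\le M$;
- $\Phi$ vanishes outside some $\mathscr O_R$;
- $\Phi(\Gamma_n,P_n)$ is safe for all sufficiently large $n$.

This set contains $0$. Since $C(\mathscr S)$ is separable, we may fix a sequence $\Phi_1,\Phi_2,\dots$ that is dense in $\mathscr D_M$. The procedure below combines its first $m$ members, favoring those that perform best at a coarse estimate of the optimal set.

**Gap estimation with safe correction**

*Input:* A candidate $\hat x\in X$, a sample size $n$, and a level $m\ge1$.

*Output:* An estimate of the optimality gap.

1. Draw i.i.d. observations $\xi^1,\dots,\xi^n$, and form $P_n$, $z_n$ and $\Gamma_n$.
2. At $s=(n^{-1/4}\Gamma_n,P_n)$, evaluate the weights
$$\omega_j(s)=\frac{\exp(m\,T\Phi_j(s))}{\sum_{i\le m}\exp(m\,T\Phi_i(s))},\qquad j=1,\dots,m.$$
3. Set $\displaystyle\Delta_{n,m}=\frac m{m+1}\sum_{j\le m}\omega_j(s)\,\Phi_j(\Gamma_n,P_n)$.
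4. Output $F_{P_n}(\hat x)-z_n-\Delta_{n,m}/\sqrt n$.

We set $\Delta_{n,0}=0$. Theorem 4 shows that a suitable deterministic choice $m=m(n)$ makes this correction safe, and asymptotically optimal under (G).

## 5 Illustration: newsvendor problem

We now show that a capped correction can remove nearly all of the bias while also reducing the total error. Consider $D$ items with equal overage and underage costs. After centering the demands, let

$$X=\Xi=[-1,1]^D,\qquad f(x,\xi)=\sum_{j=1}^D|x_j-\xi_j|.$$

Let $P$ be uniform on $\{-1,1\}^D$. On this support $f(x,\xi)=D-x\cdot\xi$, so every decision is optimal. We may take $x_0=0$ and $\psi(\xi)=\xi$. Then $K=[-1,1]^D$, $h(y)=\|y\|_1$, $w=D\sqrt{2/\pi}$, and

$$b(\mu)=\sum_jb_1(\mu_j)\le w,\qquad b_1(t)=2\,\mathbb E(\zeta-|t|)_+.$$

Approximating a nonsmooth function by one that has an unbiased estimator is a known technique in norm estimation [5,11]. Here the resulting correction must also be nonnegative and feasible in (GP).

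**Proposition 1** *For every $\varepsilon>0$ and all sufficiently large $D$, there is a $\delta\in\mathscr F_w$ such that, for every $\mu\in\mathbb R^D$ and $Y=\mu+Z$,*

$$\mathbb E\big(\|Y\|_1-\delta(Y)-\|\mu\|_1\big)^2\le(6\varepsilon D)^2.$$

*Proof* The functions $t\mapsto\mathbb Eu(t+\zeta)$, with $u$ continuous and compactly supported, are dense in $C_0(\mathbb R)$. To see this, note that a finite signed measure annihilating all of them has zero convolution with the normal density, and hence zero Fourier transform.

Choose such a $u$, supported in $[-\rho,\rho]$, with $|\mathbb Eu(t+\zeta)-b_1(t)|\le\varepsilon$ for all $t$. Define

$$\delta(y)=\min\Big\{w,\ \Big(\sum_ju(y_j)-3\varepsilon D\Big)_+\Big\}.$$

By Hoeffding's inequality, there is a $c>0$, independent of $D$ and $\mu$, such that with probability at least $1-2e^{-cD}$,

$$b(\mu)-5\varepsilon D\le\delta(Y)\le(b(\mu)-\varepsilon D)_+.$$

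Since $\operatorname{var}\|Y\|_1\le D$, the error bound follows for large $D$.

We also obtain $\mathbb E\delta(Y)\le(b(\mu)-\varepsilon D)_++2we^{-cD}$. For large $D$, this is at most $b(\mu)$ whenever $b(\mu)\ge2we^{-cD}$.

In the remaining case, put $t=\min_j|\mu_j|$. Then

$$\tfrac12e^{-(t+2)^2/2}\le b_1(t)\le b(\mu)<2we^{-cD},$$

so $t\ge\sqrt{cD}$ for large $D$. Once $3\varepsilon D>\|u\|_\infty$, the event $\delta(Y)>0$ requires at least two coordinates of $Y$ to lie in $[-\rho,\rho]$. Hence, for large $D$,

$$\mathbb E\delta(Y)\le wD^2e^{-(t-\rho)^2}\le\tfrac12e^{-(t+2)^2/2}\le b(\mu).\qquad\square$$

Theorem 3 below turns this $\delta$ into an estimator $L_n\ge z_n$ that is a lower bound in expectation for every $n$ and every demand distribution on $\Xi$, including those with dependent demands. Under $Q_{n,\mu}$ we have $z_n=D-\|Y_n\|_1/\sqrt n$, and so

$$\sqrt n\,\big(z(Q_{n,\mu})-L_n\big)\Rightarrow\|Y\|_1-\delta(Y)-\|\mu\|_1.$$

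Second moments converge, because the correction is bounded and $Y_n$ has bounded fourth moments. For every $\mu$, the limiting scaled bias and root mean-squared error of $L_n$ are therefore at most $6\varepsilon D$. At $\mu=0$, both quantities are at least $D\sqrt{2/\pi}$ for $z_n$ and for every partition-based bound.

## 6 Theoretical properties

### 6.1 From approximate to exact safety

Let $A_n(R)\subset\Xi^n$ be the set of samples for which some $\mathbf x\in X^3$ satisfies

$$\max_j\Gamma_n(x_j)\le R,\qquad\lambda(\mathbf x,P_n)\ge1/R.$$

This set is compact, and it contains the event $\{(\Gamma_n,P_n)\in\mathscr O_R\}$.

Constants in this subsection may depend on $X$, $\Xi$ and $f$, but never on $Q$. Rescaling $f$ changes only the constants in the statements below, so we assume $|f|\le1$. Our first step extends the argument of Example 1.

**Lemma 2** *For every $R\ge1$, there are $C$ and $n_0$ such that*

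$$Q^n(A_n(R))\le C\beta_n(Q)\quad\text{for all }n\ge n_0\text{ and all }Q\in\mathscr P.$$

*Proof* Put $c=1/(3\sqrt{2R})$. By uniform continuity, we can partition $\Xi$ into nonempty Borel cells $\Xi_1,\dots,\Xi_J$ on each of which every $f(x,\cdot)$ oscillates by at most $c/4$. Let $N=(N_1,\dots,N_J)$ be the cell counts of the sample, and set

$$t=\frac{8J+4R+4}c,\qquad\rho=\min\Big\{\frac1J,\frac1{6t\sqrt R}\Big\}.$$

Fix $Q$ and $x^*\in X^*(Q)$, and write $u_x=f(x^*,\cdot)-f(x,\cdot)$. Then $|u_x|\le2$, and $u_x$ oscillates by at most $c/2$ on each cell. We write $P_n[\cdot]$ for a sample average.

*Step 1: choosing a direction.* Take a sample in $A_n(R)$ and a corresponding triple $\mathbf x$. Let $\Sigma$ be the empirical covariance matrix of $g_{\mathbf x}$. A linear form on $\mathbb R^2$ has a nontrivial kernel. So we can choose $\alpha$ with $\alpha^\top\Sigma\alpha=1$ such that the function

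$$s=\alpha\cdot\big(g_{\mathbf x}-P_n[g_{\mathbf x}]\big)$$

makes the three numbers $v_j=P_n[su_{x_j}]$ sum to zero. We have $P_n[s]=0$, $P_n[s^2]=1$ and $|s|\le6\sqrt R$.

The vector $(v_3-v_1,v_3-v_2)=\Sigma\alpha$ has norm at least $R^{-1/2}$. Hence $\max_j v_j-\min_j v_j\ge3c$. As the three numbers sum to zero, the triple contains points $x^+$ and $x^-$ with

$$P_n[su_{x^+}]\ge c,\qquad P_n[su_{x^-}]\le-c.$$

Round each $tP_n[s\mathbf 1_{\Xi_l}]$ toward zero. Then alter the entry of a most populous cell so that the entries sum to zero. The resulting integer vector $a$ satisfies $\sum_l|a_l-tP_n[s\mathbf 1_{\Xi_l}]|\le2J$. In particular, $\|a\|_1\le t+2J$, and

$$N_l\ge\rho n\quad\text{whenever }a_l\ne0.\tag{10}$$

For arbitrary points $\eta_l\in\Xi_l$, the oscillation bound and $P_n[|s|]\le1$ give

$$\pm\sum_la_l\,u_{x^\pm}(\eta_l)\ge tc/2-4J=2R+2.\tag{11}$$

For an integer vector $a$ with zero sum and $\|a\|_1\le t+2J$, let $A_a$ be the set of samples that satisfy (10) and admit points $x^\pm$ with $\Gamma_n(x^\pm)\le R$ and (11). This set is Borel and invariant under permutations of the sample. We have shown that the sets $A_a$ cover $A_n(R)$. Their number does not depend on $n$ or $Q$.

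*Step 2: perturbing the sample both ways.* Fix $a$ and let $v=\lfloor\sqrt n\rfloor a$. Take $n$ large enough that $\|v\|_\infty\le\rho n/2$.

Given a sample in $A_a$, change its counts from $N$ to $N+v$. To do so, add $v_l$ arbitrary points of $\Xi_l$ when $v_l>0$, and delete $|v_l|$ of the observations in $\Xi_l$ when $v_l<0$. Initially,

$$\sqrt n\,P_n[u_{x^+}]=\Gamma_n(x^*)-\Gamma_n(x^+)\ge-R.$$

By (11), the change increases this quantity by at least $\lfloor\sqrt n\rfloor(2R+2)/\sqrt n\ge R+1$. The new sample therefore belongs to the event $E=\{\Gamma_n(x^*)\ge1\}$. Using $x^-$ gives the same conclusion for the change from $N$ to $N-v$.

*Step 3: comparing probabilities.* Let $\pi$ be the multinomial law of the counts. Consider a count vector $N$ that satisfies (10) and has $\pi(N)>0$. Then $\pi(N\pm v)>0$ as well.

Given the counts, and up to order, the sample consists of independent draws from the laws $Q(\cdot\mid\Xi_l)$. Adding independent draws and deleting randomly chosen ones couples these conditional laws. Step 2 thus gives

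$$Q^n(A_a\mid N)\le Q^n(E\mid N\pm v).$$

In the following ratio, the cell probabilities cancel:

$$\frac{\pi(N)^2}{\pi(N+v)\pi(N-v)}=\prod_l\frac{(N_l+v_l)!\,(N_l-v_l)!}{(N_l!)^2}\le\exp\Big(\sum_{l:\,v_l\ne0}\frac{v_l^2}{N_l-|v_l|}\Big)\le e^{2|a|^2/\rho}.$$

By the arithmetic–geometric mean inequality,

$$\pi(N)\,Q^n(A_a\mid N)\le\tfrac12e^{|a|^2/\rho}\sum_\pm\pi(N\pm v)\,Q^n(E\mid N\pm v).$$

Summing over $N$ and then over $a$ gives $Q^n(A_n(R))\le C\,Q^n(E)$. Finally, $Q^n(E)\le\mathbb E_Q\Gamma_n(x^*)=\beta_n(Q)$. □

Lemma 2 already shows that $C^{-1}\mathbf 1_{A_n(R)}$ is safe for $n\ge n_0$. To reach the optimal constant we need more: when the bias is small, near ties must be rare *relative to the bias*. This follows from an isoperimetric inequality, which we derive by the entropy method [4].

**Lemma 3** *Let $A\subset\Xi^n$ be compact with $Q^n(A)>0$. For an integer $r\ge1$, let $A^r$ be the set of samples within Hamming distance $r$ of $A$, and put $p=Q^n(A^r)$. Then*

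$$Q^n(A)\log(1/p)\le np/r^2.$$

*Proof* Let $d_A$ be the Hamming distance to $A$, and set $\phi=(1-d_A/r)_+^2$. Write $\operatorname{Ent}\phi=\mathbb E[\phi\log\phi]-\mathbb E\phi\log\mathbb E\phi$. Subadditivity of entropy [4, Theorem 4.10] states that

$$\operatorname{Ent}\phi\le\sum_{i=1}^n\mathbb E\operatorname{Ent}_i\phi,$$

where the subscript $i$ means that only the $i$th observation is integrated. Since $\phi=1$ on $A$ and $\phi=0$ outside $A^r$, Jensen's inequality gives $\operatorname{Ent}\phi\ge Q^n(A)\log(1/p)$.

As the $i$th observation varies, $d_A$ takes at most two values, which are consecutive integers. If $\phi$ is not constant on such a fiber, the whole fiber lies in $A^r$. In that case, let $\phi$ take the values $\phi_0$ and $\phi_1$ with probabilities $1-q$ and $q$. The entropy vanishes if $q\in\{0,1\}$. Otherwise, $\log s\le s-1$ and the Cauchy–Schwarz inequality give

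$$\operatorname{Ent}_i\phi\le\frac{\operatorname{var}_i\phi}{\mathbb E_i\phi}=\frac{(\phi_1-\phi_0)^2}{\phi_1/(1-q)+\phi_0/q}\le\big(\sqrt{\phi_1}-\sqrt{\phi_0}\big)^2\le\frac1{r^2}.$$

Thus $\mathbb E\operatorname{Ent}_i\phi\le p/r^2$ for each $i$. □

**Theorem 2** *For every $R\ge1$, every finite $M_0>0$ and every $\varepsilon>0$, there are $\tau>0$ and $n_0$ with the following property. If $n\ge n_0$, $0\le\Delta\le M_0\mathbf 1_{A_n(R)}$, and*

$$\mathbb E_Q\Delta\le\beta_n(Q)+\tau\quad\text{for all }Q\in\mathscr P,$$

*then $\Delta/(1+\varepsilon)$ is safe.*

*Proof* Let $A=A_n(R)$ and $r=\lceil\sqrt n\rceil$. Changing $r$ observations changes $\Gamma_n$ by at most $8$, and changes $\lambda(\mathbf x,P_n)$ by $O(n^{-1/2})$, uniformly. Thus $A^r\subset A_n(2R+8)$ for large $n$. By Lemma 2, there is a constant $C$ such that, for large $n$ and all $Q$,

$$p=Q^n(A^r)\le C\beta_n(Q).$$

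Set $\beta_0=e^{-CM_0}/C$ and $\tau=\varepsilon\beta_0$. Fix $Q$. We may assume that $Q^n(A)>0$, since otherwise $\mathbb E_Q\Delta=0$.

If $\beta_n(Q)\ge\beta_0$, the hypothesis gives $\mathbb E_Q\Delta\le(1+\varepsilon)\beta_n(Q)$. If $\beta_n(Q)<\beta_0$, then $\log(1/p)\ge CM_0$, and Lemma 3 gives

$$\mathbb E_Q\Delta\le M_0\,Q^n(A)\le\frac{M_0\,p}{\log(1/p)}\le\frac pC\le\beta_n(Q).\qquad\square$$

### 6.2 The attainable bias reductions

We next show that $\mathscr D_M$ is rich enough to reproduce every bounded feasible point of (GP).

**Lemma 4** *Let $P$ have $D<\infty$, let $M\in(0,\infty]$, and let $\delta\in\mathscr F_M$ be bounded. Then*

$$\inf_{\Phi\in\mathscr D_M}\mathbb E\,\big|\Phi(\gamma_Z,P)-\delta(Z)\big|=0.$$

*Proof* If $D\le1$, then $\delta=0$ almost everywhere by Theorem 1, and we take $\Phi=0$. Suppose $D\ge2$, and let $M_0=\sup\delta$, which we may take to be positive.

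We first reduce to continuous $\delta$ with compact support. Setting $\delta$ to zero outside a large ball preserves feasibility and changes $\delta(Z)$ arbitrarily little in $L^1$. After this truncation, choose continuous $\delta_i$ with values in $[0,M_0]$ such that $\mathbb E|\delta_i(Z)-\delta(Z)|\to0$. We can take $\delta$ and all the $\delta_i$ to be supported in one ball $\{|y|\le\rho\}$. By (9), there is a constant $C$ such that, for all $\mu$,

$$\big|\mathbb E(\delta_i-\delta)(\mu+Z)\big|\le e^{\rho|\mu|-|\mu|^2/2}\,\mathbb E|\delta_i(Z)-\delta(Z)|\le C\,b(\mu)\,\mathbb E|\delta_i(Z)-\delta(Z)|.$$

So the $\delta_i$ become feasible after division by factors tending to one. This completes the reduction.

Now let $\delta$ be continuous with nonempty compact support. The set

$$\mathscr C=\{(\gamma_y,P):y\in\operatorname{supp}\delta\}$$

is compact. Since $D\ge2$, some triple $\mathbf x$ of optimal decisions has $\lambda(\mathbf x,P)>0$. Hence $\mathscr C\subset\mathscr O_R$ for some $R$.

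Define $\Psi(\gamma_y,P)=\delta(y)$ for all $y$, and let $\Psi=0$ elsewhere on $\mathscr S$. We claim that

$$T\Psi\le B\quad\text{on }\mathscr S.\tag{12}$$

As $B\ge0$, it suffices to consider a state with $T\Psi(\gamma,Q)>0$. Then $Q=P$, and with positive probability $[\gamma+W_P]=\gamma_y$ for some $y$. On $X^*(P)$, the process $W_P$ equals $-k(\cdot)\cdot Z$ plus a constant. It follows that $\gamma=\gamma_\mu$ for some $\mu$. By (4),

$$T\Psi(\gamma_\mu,P)=\mathbb E\delta(\mu+Z)\le b(\mu)=B(\gamma_\mu,P),$$

which proves (12).

The restriction of $\Psi$ to $\mathscr C$ is continuous. By Tietze's theorem, it extends to a continuous $\bar\Psi:\mathscr S\to[0,M_0]$. Fix a metric on $\mathscr S$ and put

$$\Psi_j=\bar\Psi\cdot\big(1-j\operatorname{dist}(\cdot,\mathscr C)\big)_+.$$

These functions are continuous, decrease to $\Psi$, and vanish outside $\mathscr O_R$ for large $j$. By (12), the continuous functions $(T\Psi_j-B)_+$ decrease pointwise to zero. By Dini's theorem, the convergence is uniform on $\mathscr S$.

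Given $\varepsilon>0$, take $\tau$ from Theorem 2. For all large $j$, we have $T\Psi_j\le B+\tau/2$. For each such $j$, (2) gives

$$\mathbb E_Q\Psi_j(\Gamma_n,P_n)\le\beta_n(Q)+\tau$$

for all $Q$ once $n$ is large. Theorem 2 shows that $\Psi_j/(1+\varepsilon)\in\mathscr D_M$. Since $\Psi_j(\gamma_Z,P)$ decreases to $\delta(Z)$, the lemma follows by letting $j\to\infty$ and then $\varepsilon\to0$. □

**Theorem 3** *Assume (A1)–(A3). Let $P$ have finite tie dimension, and let $M<\infty$.*

(i) *For every $\delta\in\mathscr F_M$, there is a safe sequence with cap $M$ such that, for every $\mu$,*

$$(Y_n,\Delta_n)\Rightarrow\big(\mu+Z,\ \delta(\mu+Z)\big)\quad\text{under }Q_{n,\mu}.$$

*In particular, for every $\mu$,*

$$\sqrt n\,\big(z(Q_{n,\mu})-\mathbb E_{Q_{n,\mu}}L_n\big)\to b(\mu)-\mathbb E\delta(\mu+Z).\tag{13}$$

(ii) *Conversely, for any safe sequence with cap $M$, every subsequence has a further subsequence along which (13) holds for all $\mu$, with some $\delta\in\mathscr F_M$.*

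*Proof* (i) By Lemma 4, there are $\Phi^{(i)}\in\mathscr D_M$ with $\Phi^{(i)}(\gamma_Z,P)\to\delta(Z)$ in $L^1$. For fixed $i$, the correction $\Phi^{(i)}(\Gamma_n,P_n)$ is eventually safe. By (5), its joint law with $Y_n$ under $P$ converges to that of $\Phi^{(i)}(\gamma_Z,P)$ with $Z$.

Let $i=i(n)$ tend to infinity slowly enough, and use the zero correction for finitely many initial $n$. This gives a safe sequence with $(Y_n,\Delta_n)\Rightarrow(Z,\delta(Z))$ under $P$.

The likelihood ratios in (6) are bounded in $L^2(P^n)$, so a change of measure gives the stated limit under $Q_{n,\mu}$. Since $\Delta_n$ is bounded, (13) follows from the first part of (6).

(ii) Define finite measures on $\mathbb R^D$ by $\nu_n(U)=\mathbb E_P[\Delta_n\mathbf 1\{Y_n\in U\}]$. By (1) and (6), for every $\mu$,

$$\int e^{\mu\cdot y-|\mu|^2/2}\,\nu_n(dy)=(1+o(1))\,\mathbb E_{Q_{n,\mu}}\Delta_n\le b(\mu)+o(1).\tag{14}$$

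Since this holds for all $\mu$, the measures $\nu_n$ are bounded and tight, and each exponential is uniformly integrable with respect to them. Along a further subsequence, $\nu_n$ converges weakly to a measure $\nu$, and all the integrals in (14) converge. Thus $\nu$ satisfies (8). So far the cap has not been used.

Because $\Delta_n\le M$ and $Y_n\Rightarrow Z$, the measure $\nu$ has a density $\delta\le M$ with respect to the law of $Z$. Then $\delta\in\mathscr F_M$, and (13) follows from (14) and (6). □

### 6.3 Asymptotic optimality

The sequence in Theorem 3(i) is safe everywhere, but it is designed to improve on $z_n$ near one given $P$. Our last result removes this dependence.

**Theorem 4** *Assume (A1)–(A3), and let $M\in(0,\infty]$. Below, $w$ and $\theta_M$ are the quantities associated with $P$.*

(i) *For every $P$ with finite tie dimension and every safe sequence with cap $M$,*

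$$\liminf_{n\to\infty}\sqrt n\,\big(z(P)-\mathbb E_PL_n\big)\ge w-\theta_M.$$

*For each such $P$, some safe sequence with cap $M$ attains this value as a limit.*

(ii) *There are integers $m(n)$, not depending on $P$, such that $\Delta_{n,m(n)}$ is a safe sequence with cap $M$ and*

$$\lim_{n\to\infty}\sqrt n\,\big(z(P)-\mathbb E_PL_n\big)=w-\theta_M$$

*for every $P$ that has finite tie dimension and satisfies (G).*

*Proof* (i) For $M<\infty$, the inequality follows from Theorem 3(ii) with $\mu=0$. For $M=\infty$, the same proof shows that every subsequential limit of $\mathbb E_P\Delta_n$ is the mass of a measure satisfying (8). By the proof of Theorem 1, this mass is at most $\theta_\infty$.

Lemma 4, Theorem 1(ii) and the density of $(\Phi_j)$ in $\mathscr D_M$ give

$$\sup_jT\Phi_j(\iota_P,P)\ge\theta_M.\tag{15}$$

By (5), $\mathbb E_P\Phi_j(\Gamma_n,P_n)\to T\Phi_j(\iota_P,P)$. A diagonal argument, as in Theorem 3(i), proves attainment.

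(ii) Fix $m$, and write $\bar\Delta_n=(1+1/m)\Delta_{n,m}$. By (3), the weights are asymptotically deterministic. Thus, uniformly in $Q$,

$$\mathbb E_Q\bar\Delta_n=\sum_{j\le m}\omega_j(n^{-1/4}\gamma_{n,Q},Q)\;\mathbb E_Q\Phi_j(\Gamma_n,P_n)+o(1).\tag{16}$$

Each $\Phi_j(\Gamma_n,P_n)$ is eventually safe, so the right-hand side is at most $\beta_n(Q)+o(1)$. Moreover, $\bar\Delta_n\le M_0\mathbf 1_{A_n(R)}$ for some finite $M_0$ and $R$ depending on $m$. Theorem 2, with $\varepsilon=1/m$, shows that $\Delta_{n,m}$ is safe for all large $n$.

Let $\mathscr P_m$ be the set of $P$ such that

$$F_P(x)-z(P)\ge m^{-1}\min\{1,\operatorname{dist}(x,X^*(P))\}^m\quad\text{for all }x\in X.$$

Take any sequence $Q_n\in\mathscr P_m$. Pass to a subsequence along which $Q_n$ converges and $X^*(Q_n)$ converges to a set $X_\infty$ in the Hausdorff metric. By the growth bound, the three functions $\gamma_{n,Q_n}$, $n^{-1/4}\gamma_{n,Q_n}$ and $\iota_{Q_n}$ all epi-converge to the function that is $0$ on $X_\infty$ and $+\infty$ elsewhere. Together with (2) and (16), this shows that, uniformly in $P\in\mathscr P_m$,

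$$\mathbb E_P\bar\Delta_n=\sum_{j\le m}\omega_j(\iota_P,P)\,T\Phi_j(\iota_P,P)+o(1).$$

The entropy of the weights is at most $\log m$, so the sum is at least $\max_{j\le m}T\Phi_j(\iota_P,P)-(\log m)/m$.

We can therefore choose $n_1<n_2<\cdots$ such that, for all $n\ge n_m$, the correction $\Delta_{n,m}$ is safe and

$$\mathbb E_P\Delta_{n,m}\ge\frac m{m+1}\Big(\max_{j\le m}T\Phi_j(\iota_P,P)-\frac{1+\log m}m\Big)\quad\text{for all }P\in\mathscr P_m.$$

Let $m(n)$ be the largest $m$ with $n_m\le n$, and let $m(n)=0$ for $n<n_1$. The resulting sequence is safe.

A distribution $P$ satisfying (G) belongs to $\mathscr P_m$ for all large $m$. If its tie dimension is finite, (15) gives $\liminf_n\mathbb E_P\Delta_{n,m(n)}\ge\theta_M$. Since $\beta_n(P)\to w$, part (i) completes the proof. □

## 7 Summary and future work

Partitioning a sample can at best recover the bias of $z_n$. Under (A1)–(A3), we have determined how much further a nonnegative correction can go at order $n^{-1/2}$ while preserving the lower bound for every distribution and every sample size. For ties of finite dimension, the answer is the value of (GP), and it is positive exactly when the dimension is at least two. One estimator attains it at all such distributions that satisfy (G).

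The results have two limitations. First, although safety holds at every sample size, the gains are asymptotic, and the optimal estimator is not a practical algorithm. Its building blocks and the thresholds $n_m$ come from compactness arguments. The correction from Lemma 2 is explicit, but its constant is poor. Finding computable corrections with good constants at moderate $n$ is the main problem left open.

Second, the analysis concerns only the $n^{-1/2}$ term. At a fixed distribution with a unique optimal solution this term vanishes, and our results do not address the smaller terms that remain.

Two further questions concern the scope of the characterization. One is whether it extends to ties of infinite dimension, which can occur in nonconvex problems. The other is whether more bias can be removed if the correction need only be nonnegative in expectation.

## References

1. Basu, A., Nguyen, T., Sun, A.: Admissibility of solution estimators for stochastic optimization. arXiv:1901.06976 (2019)
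2. Bayraksan, G., Morton, D.: Assessing solution quality in stochastic programs. Math. Program. **108**, 495–514 (2006)
3. Blumenthal, S., Cohen, A.: Estimation of the larger translation parameter. Ann. Math. Stat. **39**, 502–516 (1968)
4. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
5. Cai, T., Low, M.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Stat. **39**, 1012–1041 (2011)
6. Dentcheva, D., Lin, Y.: Bias reduction in sample-based optimization. arXiv:2103.07553 (2021)
7. Freimer, M., Linderoth, J., Thomas, D.: The impact of sampling methods on bias and variance in stochastic linear programs. Comput. Optim. Appl. **51**, 51–75 (2012)
8. Hirano, K., Porter, J.: Impossibility results for nondifferentiable functionals. Econometrica **80**, 1769–1790 (2012)
9. Iyengar, G., Lam, H., Wang, T.: Optimizer's information criterion: dissecting and correcting bias in data-driven optimization. arXiv:2306.10081 (2023)
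10. Lam, H., Qian, H.: Bounding optimality gap in stochastic optimization via bagging: statistical efficiency and stability. arXiv:1810.02905 (2018)
11. Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields **113**, 221–253 (1999)
12. Mak, W., Morton, D., Wood, R.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. **24**, 47–56 (1999)
13. Norkin, V., Pflug, G., Ruszczyński, A.: A branch and bound method for stochastic global optimization. Math. Program. **83**, 425–450 (1998)
14. Partani, A., Morton, D., Popova, I.: Jackknife estimators for reducing bias in asset allocation. In: Proceedings of the 2006 Winter Simulation Conference, pp. 783–791 (2006)
15. Rockafellar, R., Wets, R.: Variational Analysis. Springer, Berlin (1998)
16. Shapiro, A.: Asymptotic analysis of stochastic programs. Ann. Oper. Res. **30**, 169–186 (1991)
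17. Stein, C.: Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In: Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, pp. 197–206 (1956)
18. Stockbridge, R., Bayraksan, G.: A probability metrics approach for reducing the bias of optimality gap estimators in two-stage stochastic linear programming. Math. Program. **142**, 107–131 (2013)
19. van der Vaart, A.: Asymptotic Statistics. Cambridge University Press, Cambridge (1998)
20. van der Vaart, A., Wellner, J.: Weak Convergence and Empirical Processes. Springer, New York (1996)
21. Yang, H., Yuan, M.: Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007 (2026)
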